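# On the Approximability of SHAP-Score-Based Explanations: A Trichotomy and the Role of Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arenas, Barceló, Bertossi and Monet proved that the SHAP-score is computable in polynomial time on deterministic and decomposable circuits, yet hard to approximate on monotone DNF formulas. They asked whether any natural class of classifiers lies in between, with a fully polynomial-time randomized approximation scheme (FPRAS) but no efficient exact algorithm. We answer this question and characterize such classes.

For every class closed under conditioning and disjoint disjunction, a single classifier in which some feature can push the outcome both ways makes the *sign* of the score as hard as its exact value. If the class has no such classifier, approximating the score is equivalent to approximating influences. We then classify disjunctions of $d$ read-once rule sets, for every finite rule language and every $d\ge2$. Outside two families that compile into deterministic and decomposable circuits, exact computation is #P-hard. Among these hard cases, assuming NP ≠ RP, an FPRAS exists if and only if $d=2$ and the rules describe matroids. We also give an FPRAS, under the uniform distribution, for all read-twice disjunctions of threshold rules, including read-twice monotone DNF formulas. With three occurrences per feature, even an exponential approximation ratio is NP-hard to achieve.

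**Keywords:** Explainable AI, SHAP score, FPRAS, matroids, knowledge compilation

## 1. Introduction

**Context.** The SHAP-score (Lundberg and Lee, 2017) explains a classification by dividing it among the features according to the Shapley value. Arenas et al. (2023) showed how to compute it exactly on deterministic and decomposable circuits. They also showed that monotone DNF formulas admit no multiplicative approximation unless NP = RP, although their models can be counted approximately. They left open whether approximation ever helps on a natural class where exact computation is intractable.

**Problems studied in the paper.** We ask for all classes on which approximation helps. Sampling always gives a small additive error, so the issue is multiplicative error. That is the guarantee needed to recover the sign and order of magnitude of small scores, such as those of classifiers that detect rare events.

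**Model studied in the paper.** We consider Boolean classifiers under product distributions. Our general results assume only two closure properties of the class. Our explicit classification concerns *rule sets*, which accept when one of their rules fires. The rules come from an arbitrary finite language: they may be terms, small decision trees, "$M$-of-$N$" tests or parities. A rule set that reads each feature once has a small deterministic and decomposable circuit. A disjunction of $d$ such rule sets departs from that model by one nondeterministic gate, and letting $d$ grow gives all rule sets.

**Our results.**

1. *Approximation requires unateness.* If a class contains a classifier that is neither increasing nor decreasing in some feature, then exact scores can be recovered from signs alone. Otherwise, approximating scores is equivalent to approximating the probability that a feature is decisive (Theorem 1).

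2. *A trichotomy for rule sets.* We determine when exact computation is #P-hard and split the hard cases in three. In the first there is an FPRAS. In the second, approximation is NP-hard but possible with an NP oracle. In the third, even the sign is #P-hard. The first case consists of matroidal languages with $d=2$ (Theorem 2).

3. *A sharp boundary for DNF formulas.* Under the uniform distribution, read-twice monotone DNF formulas have an FPRAS and are #P-hard to solve exactly (Theorem 6). Read-thrice monotone 2-DNF formulas cannot be approximated within an exponential factor unless NP = RP (Proposition 10). For general DNF formulas, the sign is #P-hard (Proposition 11). The last two statements strengthen the non-approximability results of Arenas et al.

**Related work.** Van den Broeck et al. (2022) proved that exact SHAP-scores and expectations are equivalent under product distributions. Theorem 1 is the counterpart for approximation. For database queries, Livshits et al. (2021) obtain an FPRAS because nonzero Shapley values are at least inverse-polynomial, and Reshef et al. (2020) show that negation destroys this property. In our tractable cases, scores can be exponentially small.

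McQuillan (2012) studied approximate counting for weighted read-twice constraints, building on the fan-out gadgets of Feder (2001). His exactly solvable families are the same as ours. His classification contains cases equivalent to counting bipartite independent sets, whose approximability is unknown. No such intermediate case occurs in Theorem 2. Our exact hardness proof adapts the holographic methods of Cai, Lu and Xia (2011).

The matroidal FPRAS uses as a black box the recent algorithm for counting common bases of two matroids (OpenAI, 2026; Chen and Liu, 2026). Threshold rules lead to $b$-matchings, studied by Jerrum and Sinclair (1989), Huang et al. (2016), Chen and Gu (2024) and Chen, Chen and Zhang (2026). We need polynomial dependence on the edge weights, and derive it from the recursive coupling of Chen and Gu. The idea of turning such a coupling into a flow is from Chen et al. (2025).

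**Paper structure.** Section 2 fixes notation and Section 3 states the classification. Sections 4 and 5 give the algorithms, and Sections 6–8 the lower bounds. Section 9 concludes.

## 2. Preliminaries

### 2.1 Entities, distributions and the SHAP-score

An *entity* over a set $X$ of $n$ features is a map $\mathbf e:X\to\{0,1\}$, which we also view as a subset of $X$. A *classifier* $M$ maps entities to $\{0,1\}$, and *rejects* those mapped to $0$. A product distribution is given by rational probabilities $p:X\to(0,1)$, encoded in binary. We write $M[p]$ for the expectation of $M$, and $\phi(M,\mathbf e,S)$ for its expectation given agreement with $\mathbf e$ on $S$. Then

$$\mathsf{SHAP}_p(M,\mathbf e,x)=\sum_{S\subseteq X\setminus\{x\}}\frac{|S|!\,(n-|S|-1)!}{n!}\big(\phi(M,\mathbf e,S\cup\{x\})-\phi(M,\mathbf e,S)\big).$$

Let $M_{+x}$ and $M_{-x}$ be obtained by *conditioning* $x$ to $1$ and $0$, and let $\partial_xM=M_{+x}-M_{-x}$. For $t\in[0,1]$, put $\tau=1-t$ and $p_t=\tau p+t\mathbf e$. A sample from $p_t$ copies each feature from $\mathbf e$ with probability $t$ and otherwise draws it from $p$. Hence

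$$M[p_t]=\sum_{S\subseteq X}t^{|S|}\tau^{n-|S|}\phi(M,\mathbf e,S).\tag{1}$$

Applying (1) to $\partial_xM$ and integrating gives the formula of Owen (1972):

$$\mathsf{SHAP}_p(M,\mathbf e,x)=(\mathbf e(x)-p(x))\int_0^1\partial_xM[p_t]\,dt.\tag{2}$$

Scores reduce to expectations by interpolating the integrand. Conversely, the scores of all features sum to $M(\mathbf e)-M[p]$. We also use that if $M$ and $M'$ share no feature and $x$ belongs to $M$, then

$$\partial_x(M\vee M')[p]=\partial_xM[p]\cdot(1-M'[p]).\tag{3}$$

### 2.2 Admissible classes

A class of classifiers is *admissible* if its members can be evaluated in polynomial time and it is closed, in polynomial time, under:

- conditioning any set of features;
- taking the disjunction of a list of members, renamed to have disjoint features.

Examples are DNF formulas, DNNF circuits, and deterministic and decomposable circuits. Negation only changes the sign of the score, so our results also apply to the dual classes.

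A classifier is *unate* if no $\partial_xM$ takes both values $1$ and $-1$. The *influence* of $x$ under $p$ is the probability that $M_{+x}\ne M_{-x}$. For unate $M$ it equals $|\partial_xM[p]|$.

### 2.3 Rule sets

A *rule language* $\Gamma$ is a finite set of Boolean functions. A *rule* is one of these functions applied to constants and pairwise distinct features. A *layer* is a disjunction of rules with pairwise disjoint features. The class $\mathsf{Rules}_d(\Gamma)$ consists of the disjunctions of $d$ layers, with any number allowed when $d=\infty$. It is admissible.

The *relation* of a rule is the set of assignments that it rejects. A *block* of $\Gamma$ is such a relation, of arity at least two, that is not a Cartesian product of relations of smaller arity. Every nonempty relation of a rule is a product of blocks and unary relations, because each factor can be isolated by fixing the other arguments. We call $\Gamma$:

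- *rigid* if every block has exactly two tuples;
- *binary* if every block has arity two;
- *monotone* if all blocks are closed under subsets, or all are closed under supersets;
- *matroidal* if all blocks are families of independent sets of matroids, possibly after exchanging $0$ and $1$ in all of them.

The pair $(\Gamma,d)$ is *simple* if $\Gamma$ is rigid, or if $d=2$ and $\Gamma$ is binary.

### 2.4 Complexity notions

An *FPRAS* for a function $f$ returns, with probability at least $3/4$, a number within $\varepsilon|f|$ of $f$. It runs in time polynomial in the input size and $1/\varepsilon$. For any $\varepsilon<1$, such an estimate reveals the *sign* of $f$ in $\{-1,0,1\}$. Hardness is under polynomial-time Turing reductions, and error probabilities are tacitly reduced by repetition.

## 3. A Classification of the Approximability of the SHAP-Score

**Theorem 1.** *Let $\mathcal C$ be an admissible class.*

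*(a) If some member of $\mathcal C$ is not unate, then computing the SHAP-score exactly over $\mathcal C$ reduces in polynomial time to computing its sign over $\mathcal C$.*

*(b) If every member is unate, then the SHAP-score has an FPRAS over $\mathcal C$ if and only if the influence has one. Moreover, it always has an FPRAS with an NP oracle.*

**Theorem 2.** *Let $\Gamma$ be a rule language and $2\le d\le\infty$. If $(\Gamma,d)$ is simple, the SHAP-score over $\mathsf{Rules}_d(\Gamma)$ is computable in polynomial time. Otherwise it is #P-hard, and:*

*(a) If $d=2$ and $\Gamma$ is matroidal, it has an FPRAS.*

*(b) If $\Gamma$ is monotone and (a) does not apply, it has an FPRAS with an NP oracle. For some $\delta>0$ it is NP-hard to approximate within a factor $2^{\delta|X|}$, even under the uniform distribution.*

*(c) If $\Gamma$ is not monotone, its sign is #P-hard.*

In case (c), an FPRAS with an NP oracle would collapse the polynomial hierarchy (Toda, 1991). The following one-function languages illustrate the theorem.

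| Function | $d=2$ | $d\ge3$ |
|---|---|---|
| $x\oplus y$ | exact | exact |
| $x\wedge y$ | exact | NP-hard to approximate |
| $x\wedge\neg y$ | exact | sign is #P-hard |
| $x\wedge y\wedge z$, or 2-of-3 | **FPRAS** | NP-hard to approximate |
| $x\wedge(y\vee z)$ | NP-hard to approximate | NP-hard to approximate |
| $x\wedge y\wedge\neg z$ | sign is #P-hard | sign is #P-hard |

## 4. Tractable Approximation of the SHAP-Score

### 4.1 Proof of Theorem 1(b)

**Lemma 3.** *Let $M$ be unate and $I(t)=|\partial_xM[p_t]|$. For every $N\ge1$,*

$$\left|\frac1N\sum_{j=0}^{N-1}I(j/N)-\int_0^1I(t)\,dt\right|\le\frac{2n}{N}\int_0^1I(t)\,dt.$$

*Proof.* By (1) and unateness, $I$ is a nonnegative combination of the polynomials $\binom{n-1}{i}t^i\tau^{n-1-i}$. Each has integral $1/n$. Each is unimodal with values in $[0,1]$, so its total variation is at most $2$ and its Riemann sum has error at most $2/N$. ∎

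**From influences to scores.** By (2) and Lemma 3, the absolute value of the score is approximated using $O(n/\varepsilon)$ influences. An FPRAS for influences also tests whether an influence is zero. If it is not, conditioning the features one at a time finds an entity where $\partial_xM\ne0$. Evaluating $\partial_xM$ there determines the sign.

An influence is a #P function divided by a known integer. It therefore has an FPRAS with an NP oracle (Stockmeyer, 1985), and so does the score.

**From scores to influences.** We may assume that $\mathcal C$ has a nonconstant member, and hence, by conditioning, a literal. Given $M$, $x$ and $p$, let $\mathbf e$ give each feature its more likely value. Passing from $p$ to $p_t$ multiplies the probability of each feature value by a factor in $[1-t,1+t]$. Thus

$$\tau^nI(0)\le I(t)\le\tau^{-n}I(0).$$

Take the disjunction of $M$ with $m>n$ fresh literals, each of probability $1/2$ and true in the entity. By (2) and (3), the score of $x$ is a known nonzero multiple of $\pm\int_0^1\tau^mI(t)\,dt$. This integral lies between $I(0)/(m+n+1)$ and $I(0)/(m-n+1)$. Taking $m$ to be a large enough multiple of $n/\varepsilon$ completes the proof. ∎

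### 4.2 Matroidal rule sets

We use the following theorem: *there is an FPRAS for the number of common bases of two matroids of equal rank given by independence oracles* (OpenAI, 2026; Chen and Liu, 2026). Appendix A derives the weighted form that we need.

**Lemma 4.** *Given two matroids by independence oracles, and positive rational weights $\lambda_y$ in binary, there is an FPRAS for the sum of $\prod_{y\in S}\lambda_y$ over their common independent sets $S$.*

**Proposition 5.** *If $\Gamma$ is monotone, every member of $\mathsf{Rules}_\infty(\Gamma)$ is unate. If $\Gamma$ is matroidal, the SHAP-score has an FPRAS over $\mathsf{Rules}_2(\Gamma)$.*

*Proof.* Exchanging $0$ and $1$ if necessary, assume that all blocks are closed under subsets. If a unary factor forces the value of $x$ in rejected entities, then $M_{+x}$ or $M_{-x}$ is constantly $1$. Otherwise $M$ is nondecreasing in $x$. So $M$ is unate.

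Now let $\Gamma$ be matroidal and $d=2$. We first approximate the rejection probability $1-M[p]$. While a unary factor forces a value, condition on that value and record its probability. If some rule is constantly true, the answer is $0$. Otherwise each layer ends up rejecting exactly the independent sets of a matroid, namely the direct sum of its blocks and a free matroid. The rejection probability is then a known multiple of the sum in Lemma 4, with $\lambda_y=p(y)/(1-p(y))$.

Write $M=H\vee M'$, where $H$ consists of the at most two rules containing $x$. Let $Y$ be the set of their other features, which has bounded size. The influence of $x$ is

$$\sum_{a\in\{0,1\}^Y:\ \partial_xH(a)\ne0}\Pr(a)\cdot\big(1-M'|_a[p]\big).$$

Every summand is nonnegative and has an FPRAS. Theorem 1(b) now applies. ∎

## 5. Extension to Read-Twice Threshold Rules

A *threshold rule* fires when at least a prescribed number of its features equal $1$. Positive terms are a special case. A rule set is *read-$d$* if each feature occurs in at most $d$ rules. For threshold rules we can drop both the layers and the bound on rule size.

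**Theorem 6.** *Over read-twice disjunctions of threshold rules, the SHAP-score can be approximated within relative error $\varepsilon$ in randomized time polynomial in the input size, $1/\varepsilon$ and $1/\eta$, where $\eta=\min_y\min(p(y),1-p(y))$. In particular, there is an FPRAS under the uniform distribution. Under that distribution, exact computation is #P-hard already for read-twice monotone DNF formulas.*

View the rules as vertices and the features as the $m$ edges of a multigraph. A rule $v$ with threshold $\ell\ge1$ has capacity $b_v=\ell-1$. Supply missing endpoints by private vertices of capacity $1$. The rejected entities form the set

$$\Omega_b=\{S:\deg_S(v)\le b_v\text{ for all }v\}.$$

Give $S$ the weight $\prod_{y\in S}\lambda_y$. Let $Z_b$ be the total weight of $\Omega_b$, and $\mu_b$ the normalized distribution. Appendix B proves the following.

**Lemma 7.** *If all weights lie in $[1/\Lambda,\Lambda]$, one can sample from $\mu_b$ within variation distance $\varepsilon$, and approximate $Z_b$ within relative error $\varepsilon$, in time polynomial in the input size, $\Lambda$ and $1/\varepsilon$.*

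*Proof of Theorem 6.* By Lemma 3, it suffices to approximate influences under $p_{j/N}$ for $j<N$. The corresponding weights satisfy Lemma 7 with $\Lambda=N/\eta$.

Delete the edge $x=uv$. Up to a known factor, its influence is the weight of the sets $S\in\Omega_b$ that *saturate* $u$ or $v$, meaning that the degree equals the capacity. Saturation may be exponentially unlikely, so we first make it likely.

Let $m_{uw}$ be the number of edges joining $u$ and $w$. Then $u$ can be saturated if and only if $\sum_w\min(b_w,m_{uw})\ge b_u$. Suppose that it can, and let $Z^{(j)}$ be the weight of the sets with degree $j$ at $u$.

If $j<b_u$, each such set uses fewer than $\min(b_w,m_{uw})$ edges between $u$ and some $w$. Insert another such edge. If $w$ overflows, delete an edge at $w$ that avoids $u$. This map is at most $m^2$-to-one and loses at most a factor $\Lambda^2$ in weight. Hence $Z^{(j)}\le m^2\Lambda^2Z^{(j+1)}$.

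Multiply the weights of the edges at $u$ by $2m^2\Lambda^2$. Now $u$ is saturated with probability at least $1/2$, and all saturating sets have been scaled by the same factor. Lemma 7 therefore lets us sample these sets and approximate their original weight $W_u$. The same holds for $v$. The required weight is

$$W_u+W_v\cdot\Pr(u\text{ is not saturated}\mid v\text{ is saturated}).$$

It is at least $W_v$, so an additive estimate of the conditional probability suffices.

For hardness, take one term per vertex of a graph, consisting of its incident edges. The rejected entities are the complements of edge covers, which are #P-hard to count (Bubley and Dyer, 1997). Their number is determined by the sum of the scores. ∎

## 6. Limits on the Exact Computation of the SHAP-Score

**Proposition 8.** *If $(\Gamma,d)$ is not simple, computing $M[p]$ over $\mathsf{Rules}_d(\Gamma)$ is #P-hard. Hence so is computing the SHAP-score.*

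Given positive feature weights $\lambda_y$, let $Z(M)$ be the total weight of the rejected entities. It equals $(1-M[p])\prod_y(1+\lambda_y)$ for $p(y)=\lambda_y/(1+\lambda_y)$, so it suffices to prove that $Z$ is hard. Summing a block over some of its coordinates, with fixed weights, *realizes* a tensor on the remaining coordinates.

**Lemma 9.** *A block with at least three tuples realizes an invertible $2\times2$ matrix $B$ with at least three positive entries. A block of arity at least three realizes a $2\times2\times2$ tensor $T$ whose three $2\times4$ flattenings have rank two.*

*Proof.* Consider the polynomial $\sum_{S\in R}\prod_{y\in S}\lambda_y$ of a block $R$. It involves every variable. It is irreducible, because factors of a multilinear polynomial have disjoint variables and would decompose $R$.

By Gauss's lemma, it remains irreducible as a polynomial in any two or three of its variables, over the field of rational functions in the others. A flattening of rank one would factor it. So all flattenings have rank two over that field, and therefore also for suitable positive rational weights.

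Finally, no coordinate of $R$ is constant. If every pair of coordinates took only two joint values, the first coordinate would determine the tuple. Thus when $|R|\ge3$, some pair takes at least three values, and this pair gives $B$. ∎

**Realizing almost every matrix.** Since $\Gamma$ is not rigid, $B$ exists. The matrix $N=BB^{\mathsf T}$ is invertible and has positive entries. A chain of four rules, together with the weights of its two end features, realizes

$$K(s)=\operatorname{diag}(1,s_1)\,N\operatorname{diag}(1,s_2)\,N\operatorname{diag}(1,s_3).$$

The cross-ratio $K_{00}K_{11}/(K_{01}K_{10})$ is a rational function of $s_2$. It equals $1$ at $s_2=0$ and differs from $1$ at $s_2=1$, so it takes all but finitely many complex values. Matrices with nonzero entries and equal cross-ratios differ only by row and column scalings. Consequently,

$$\text{a homogeneous polynomial that vanishes on every }K(s)\text{ is zero.}\tag{4}$$

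**A polynomial attached to a graph.** Let $G$ be a cubic bipartite graph with $h$ vertices on each side, and properly color its edges with three colors. For a ternary tensor $T$, define

$$\Phi(K_1,K_2,K_3)=\sum_\sigma\ \prod_vT(\sigma_{v,1},\sigma_{v,2},\sigma_{v,3})\prod_{c=1}^3\ \prod_{uv\text{ of color }c}K_c(\sigma_{u,c},\sigma_{v,c}).$$

Here $\sigma$ assigns a bit to each half-edge, and $u$ denotes the left endpoint. We realize $\Phi(K(s^1),K(s^2),K(s^3))$ as $Z(M)$ by placing a chain on each edge.

- If $d=2$, then $\Gamma$ is not binary, and we take $T$ from Lemma 9. The rules at left and right vertices go in layers $1$ and $2$, respectively. Each chain uses layers $2,1,2,1$.
- If $d\ge3$, let $T$ be ternary equality. Each vertex is one feature, whose weight is the product of three end weights. A chain of color $c$ uses layers $c,c+1,c+2,c$ modulo $3$.

**Recovering the polynomial.** Interpolation gives $\Phi(K(s^1),K(s^2),K(s^3))$ as a polynomial in nine variables, of degree at most $h$ in each. The polynomial $\Phi$ is homogeneous of degree $h$ in each $K_c$. Such polynomials form a space of dimension $O(h^9)$, on which the substitution is injective by (4). Linear algebra therefore recovers $\Phi$ in polynomial time.

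A $2\times2\times2$ tensor whose flattenings have rank two can be written as $(A_1\otimes A_2\otimes A_3)T_0$, with invertible $A_c$, where $T_0$ indicates either "all equal" or "exactly one" (Dür et al., 2000). We may take the $A_c$ over a fixed number field. Replacing $T$ by $T_0$ amounts to replacing $K_c$ by $A_c^{\mathsf T}K_cA_c$.

If $T_0$ is "all equal", make these matrices $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. Then $\Phi$ counts the independent sets of $G$. Otherwise make them the identity, so that $\Phi$ counts perfect matchings. Both problems are #P-hard on cubic bipartite graphs (Xia et al., 2007; Dagum and Luby, 1992). This proves Proposition 8. ∎

## 7. Non-Approximability of the SHAP-Score

**Proposition 10.** *Under the hypotheses of Theorem 2(b), there is $\delta>0$ such that approximating the SHAP-score within $2^{\delta|X|}$ under the uniform distribution is NP-hard. The hard instances are read-thrice monotone 2-DNF formulas.*

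Assume, by symmetry, that the blocks are closed under subsets.

**Available rules.** Since $\Gamma$ is not rigid, it has a block. This block contains every singleton but not every set, so it has a minimal non-member of size at least two. Fix all but two of its elements to $1$, and the coordinates outside it to $0$. This gives the rule $y\wedge z$, and further conditioning gives the rule $z$.

If $d=2$, some block is not a matroid. It then has members $S,S'$ with $S\setminus S'=\{a\}$ and $S'\setminus S=\{b,c\}$ such that neither $S\cup\{b\}$ nor $S\cup\{c\}$ is a member (Schrijver, 2003, Theorem 39.1). Fixing $S\cap S'$ to $1$ and everything outside $S\cup S'$ to $0$ gives the rule $(a\wedge b)\vee(a\wedge c)$.

**Hard graphs.** For some $\gamma_0>0$, it is NP-hard to distinguish cubic graphs $(V,E)$ with a vertex cover of a given size from those whose covers all exceed that size by at least $\gamma_0|V|$ (Chlebík and Chlebíková, 2006).

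Replace every edge by a path of five edges. The new graph $G$ has $\nu=7|V|$ vertices, and its minimum cover is larger by exactly $2|E|$. Put $\gamma=\gamma_0/7$. It is thus NP-hard to decide whether $G$ has a cover of a given size $k\le\nu$, or only covers of size at least $k+\gamma\nu$.

The formula $\theta=\bigvee_{uv\in E(G)}(u\wedge v)$ belongs to $\mathsf{Rules}_d(\Gamma)$:

- For $d\ge3$, give different colors to the three edges at each original vertex. Extend this properly along the paths, and use the colors as layers.
- For $d=2$, give two of these edges color $1$ and the third color $2$. Complete each path as $12121$, $21212$, $12212$ or $21221$. Each monochromatic component is a path of at most two edges, and hence is one rule.

**Amplifying the gap.** Fix an integer $L\ge7$ with $L^\gamma\ge8$. Let

$$M=x\vee\theta\vee z_1\vee\dots\vee z_{L\nu},\qquad N=(L+1)\nu.$$

Let $\mathbf e$ be $0$ on the $z_i$ and $1$ elsewhere. The formula $\theta$ rejects exactly when the zeros form a vertex cover. Substituting $w=\tau/2$ in (2) gives

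$$\mathsf{SHAP}(M,\mathbf e,x)=\sum_{C\text{ cover of }G}\int_0^{1/2}w^{|C|}(1-w)^{N-|C|}\,dw.$$

Let $\beta(j)=j!\,(N-j)!/(N+1)!$ be the corresponding integral over $[0,1]$. For $j<\nu$ we have $\beta(j+1)/\beta(j)\le1/L$. For $j\le\nu$, the density proportional to $w^j(1-w)^{N-j}$ has mean $(j+1)/(N+2)\le1/4$. By Markov's inequality, at least half of its mass lies in $[0,1/2]$.

If $G$ has a cover of size $k$, the score is therefore at least $\beta(k)/2$. In the other case it is at most $2^\nu L^{-\gamma\nu}\beta(k)\le4^{-\nu}\beta(k)$. Since $|X|=O(\nu)$, Proposition 10 follows. ∎

## 8. On the Sign of the SHAP-Score

We begin with a direct argument for DNF formulas.

**Proposition 11.** *Under the uniform distribution, the sign of the SHAP-score of DNF formulas is #P-hard.*

*Proof.* Let $A$ be a DNF formula over $Y$, with $\#A$ models. For $0\le c\le2^{|Y|}$, let $B_c$ be a polynomial-size DNF formula accepting the binary numbers below $c$. Using a fresh copy $y'$ of each $y\in Y$, put

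$$M=(x\wedge A)\vee(\neg x\wedge B_c)\vee\bigvee_{y\in Y}(y\leftrightarrow y').$$

This expands to a polynomial-size DNF formula. For the all-ones entity,

$$\partial_xM[p_t]=(\#A-c)\left(\frac{1-t^2}{4}\right)^{|Y|}.$$

The score has the sign of $\#A-c$, so binary search finds $\#A$. ∎

An arbitrary class need not contain such comparators. We will instead tune one probability until the score vanishes, and reconstruct an expectation from the points where this happens.

### 8.1 Proof of Theorem 1(a)

By Section 2.1, it suffices to compute $M[p]$ with an oracle for signs.

**A fixed gadget.** Choose $G\in\mathcal C$ and $x$ such that $\partial_xG$ takes both signs. Choose $a,a'$ with $\partial_xG(a)=1$ and $\partial_xG(a')=-1$ at minimum Hamming distance $k$. Condition $G$ on the coordinates where they agree, leaving features $x,y_1,\dots,y_k$. By minimality, $\partial_xG$ now vanishes except at $a$ and $a'$. Conditioning further on $a$ shows that $\mathcal C$ contains a positive literal.

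**A rejected entity.** For a fresh feature $z$, the score of $z$ in $M\vee z$ vanishes if and only if $M$ is constantly $1$. In that case $M[p]=1$. Otherwise, the same test and successive conditioning find an entity $\mathbf e$ with $M(\mathbf e)=0$. Put

$$F(t)=1-M[p_t],\qquad\langle h\rangle=\int_0^1h(t)F(t)\,dt.$$

The polynomial $F$ has degree at most $n$, is positive on $[0,1]$, and satisfies $F(1)=1$. We want $F(0)$.

**Locating a change of sign.** Form the disjoint disjunction of $G$, $M$ and $m$ fresh positive literals. The literals and $x$ have probability $1/2$ and entity value $1$. Optionally, add one more literal with probability $1/2$ and entity value $0$. By (3), the literals contribute a positive constant times

$$W=\tau^m\qquad\text{or}\qquad W=\tau^m(1-\tau/2).$$

Give $y_i$ the entity value $a_i$. Let it differ from $a_i$ with probability $r$ for $i=1$, and with probability $1/2$ for $i>1$. Define

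$$A=(1-\tau/2)^{k-1},\qquad B=(\tau/2)^{k-1},\qquad Q=\tau(A+B).$$

Then $\partial_xG[p_t]=(1-r\tau)A-r\tau B=A-rQ$. The score of $x$ thus has the sign of $\rho(W)-r$, where

$$\rho(W)=\frac{\langle AW\rangle}{\langle QW\rangle}.$$

We claim that whenever $m\ge m_0:=k2^{k+1}(n+2)$,

$$\tfrac12\le\rho(W)\le1-2^{-k-1}.\tag{5}$$

The lower bound follows from $Q\le2A$. For the upper bound, $Q-A$ equals $2^{1-k}$ at $t=0$, and its derivative is at most $2k$ in absolute value. Hence $Q-A\ge2^{1-k}-2kt$.

By (1), $WF$ is a nonnegative combination of terms $t^i\tau^j$ with $i\le n+1$ and $j\ge m$. Under each of them the mean of $t$ is at most $(n+2)/m$. Since $Q\le2$, we obtain

$$\langle(Q-A)W\rangle\ge2^{-k}\langle W\rangle\ge2^{-k-1}\langle QW\rangle,$$

which proves (5).

For $m=O(n)$, the rational number $\rho(W)$ has polynomial bit length. Bisection on $r$ within the interval (5), followed by continued fractions, therefore finds it exactly.

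**Recovering the expectation.** Put

$$\rho_m=\rho(\tau^m),\qquad\rho'_m=\rho\big(\tau^m(1-\tau/2)\big),\qquad c_m=\langle Q\tau^m\rangle>0.$$

By linearity, $\rho'_m(2c_m-c_{m+1})=2\rho_mc_m-\rho_{m+1}c_{m+1}$. Equivalently,

$$(\rho'_m-\rho_{m+1})\,c_{m+1}=2(\rho'_m-\rho_m)\,c_m.\tag{6}$$

The function $A/Q=1/(\tau(1+B/A))$ is strictly decreasing in $\tau$. Its covariance with $\tau$, under the density proportional to $Q\tau^mF$, is therefore negative. This says that $\rho_{m+1}<\rho_m$. It follows that $\rho'_m\ne\rho_{m+1}$, since otherwise (6) would also give $\rho'_m=\rho_m$. So (6) determines $c_{m+1}/c_m$.

We now know $c_{m_0},\dots,c_{m_0+n}$ up to a common factor. Writing $F=\sum_{j=0}^nf_j\tau^j$, we have

$$c_{m_0+i}=\sum_{j=0}^nf_j\int_0^1Q\,\tau^{m_0+i+j}\,dt\qquad(0\le i\le n).$$

The matrix of this system is a positive definite Gram matrix. Solving it gives $F$ up to a factor, which is fixed by $F(1)=1$. Finally, $M[p]=1-F(0)$. ∎

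### 8.2 Putting it all together: proof of Theorem 2

Suppose that $(\Gamma,d)$ is simple, and split $\neg M$ into the connected components formed by its blocks. If $\Gamma$ is rigid, each block is a complementary pair of tuples. Each component then has at most two satisfying assignments, found by propagation. If $\Gamma$ is binary and $d=2$, each component is a path or a cycle, and has an ordered decision diagram of constant width. In both cases $M$ compiles in polynomial time into a deterministic and decomposable circuit, and the algorithm of Arenas et al. (2023) applies.

Otherwise, Proposition 8 gives #P-hardness. Part (a) is Proposition 5. Part (b) follows from Propositions 5 and 10 and Theorem 1(b).

For (c), by Theorem 1(a) it suffices to find a member of $\mathsf{Rules}_2(\Gamma)$ that is not unate. We may assume that every rule is unate. Some block $R$ is not closed under supersets, and some block $R'$ is not closed under subsets. After reordering coordinates, there are $a,a'$ with

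$$R(x,a)\equiv\neg x,\qquad R'(x,a')\equiv x.$$

Both blocks are unate and have no constant coordinate. Hence there are also $c,c'$ with $R(x,c)\equiv R'(x,c')\equiv1$. Consider $\neg R(x,\mathbf y)\vee\neg R'(x,\mathbf z)$, with $\mathbf y$ and $\mathbf z$ disjoint. It equals $x$ at $(a,c')$ and $\neg x$ at $(c,a')$, so it is not unate. ∎

## 9. Final Remarks

For layered rule sets, knowledge compilation accounts for every exactly tractable case, and approximation adds one family: two layers of matroids. Theorem 1 also limits methods built on SAT-based approximate counting. They yield multiplicative SHAP estimates for all unate classifiers. On an admissible class that is not unate and whose scores are #P-hard, they cannot do so unless the polynomial hierarchy collapses.

Three questions remain. First, Theorem 2 does not settle read-twice matroidal rule sets that cannot be split into two layers. Theorem 6 handles threshold rules, while the general case leads to approximate counting for matroid parity. Second, Proposition 8 and Theorem 2(c) use non-uniform product distributions, and we do not know whether both hold for every language under the uniform one. Third, our running times are large polynomials, and practical versions would need faster samplers.

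## Appendix A. Proof of Lemma 4

Treat each size $k$ separately, up to the smaller of the two ranks. Truncating both matroids to rank $k$ turns the common independent sets of that size into common bases. After multiplication by a common denominator, the weights are positive integers. We remove them with the usual gadget for permanents.

For each element $y$, build an acyclic directed multigraph with exactly $\lambda_y$ source-to-sink paths. Give it a single arc $y'$ leaving the source and a different single arc $y''$ entering the sink. Repeated doubling and adding one gives size $O(1+\log\lambda_y)$. Add a loop at each internal node.

The new ground set consists of all arcs and loops. In the first matroid, rename $y$ to $y'$, and take the direct sum with a rank-one uniform matroid on the outgoing arcs of each internal node. In the second, use $y''$ and the incoming arcs.

A common base has in-degree and out-degree one at every internal node. In each gadget it therefore selects either all the loops, or one source-to-sink path and the loops outside it. Each original common base $S$ thus corresponds to exactly $\prod_{y\in S}\lambda_y$ new ones. ∎

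## Appendix B. Proof of Lemma 7

**Notation.** Write $\mathbb E_b$ for expectation under $\mu_b$. For $b_v\ge1$, let $b^v$ be $b$ with the capacity of $v$ lowered by one, and abbreviate $(b^v)^u$ to $b^{vu}$. Put $\kappa=1+m\Lambda$. Deleting an edge at $v$ from each set that saturates it gives

$$Z_b\le\kappa Z_{b^v}.\tag{7}$$

Two sets are *neighbors* if they differ by an insertion, a deletion or a swap. Define

$$D_b(f)=\mathbb E_{S\sim\mu_b}\sum_{S'\in\Omega_b\text{ neighbor of }S}|f(S)-f(S')|.$$

For an edge $y=vu$, let $f_0(S)=f(S)$ and $f_1(S)=f(S\cup\{y\})$. Expressions involving these functions refer to the graph without $y$. With $\alpha=\mu_b(y\in S)$,

$$D_b(f)=\alpha D_{b^{vu}}(f_1)+(1-\alpha)D_b(f_0)+D_b^y(f),\tag{8}$$

where $D_b^y$ collects the pairs that differ on $y$. Terms with coefficient zero are omitted throughout, so negative capacities never occur.

**Changing one capacity.** For $g$ on $\Omega_b$ and $f$ on $\Omega_{b^v}$, put

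$$J_{b,v}(g,f)=\mathbb E_{S\sim\mu_{b^v}}\sum_{S'}|g(S')-f(S)|,$$

where $S'$ ranges over $S$ and its one-edge extensions in $\Omega_b$. We prove two inequalities by simultaneous induction on the number of edges, the first for $f$ defined on all of $\Omega_b$:

$$|\mathbb E_bf-\mathbb E_{b^v}f|\le\kappa D_b(f),\tag{9}$$

$$|\mathbb E_bg-\mathbb E_{b^v}f|\le\kappa\big(D_{b^v}(f)+J_{b,v}(g,f)\big).\tag{10}$$

If $v$ is isolated, the two distributions coincide and both inequalities hold. Otherwise, $\mu_{b^v}$ is $\mu_b$ conditioned on $v$ being unsaturated, which cannot increase the expected degree of $v$. So some edge $y=vu$ satisfies $\alpha\ge\alpha':=\mu_{b^v}(y\in S)$. We have

$$\begin{aligned}\mathbb E_bg-\mathbb E_{b^v}f={}&\alpha'\,(\mathbb E_{b^{vu}}g_1-\mathbb E_{b^{vuv}}f_1)+(1-\alpha)\,(\mathbb E_bg_0-\mathbb E_{b^v}f_0)\\&+(\alpha-\alpha')\,(\mathbb E_{b^{vu}}g_1-\mathbb E_{b^v}f_0).\end{aligned}$$

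For (9), set $g=f$ and apply (9) to the first two differences. Apply (10) to the third, with capacities $b^v$ and vertex $u$. The total is at most

$$\kappa\big(\alpha D_{b^{vu}}(f_1)+(1-\alpha)D_b(f_0)+\alpha J_{b^v,u}(f_0,f_1)\big).$$

Every pair in the last term deletes $y$ or swaps it for another edge. That term is therefore at most $D_b^y(f)$, and (8) gives (9).

For (10), apply (10) to the first two differences, and call their $J$-terms $J_1$ and $J_0$. By (7) and (9), the third difference has absolute value at most

$$\mathbb E_{b^{vu}}|g_1-f_0|+|\mathbb E_{b^{vu}}f_0-\mathbb E_{b^v}f_0|\le\kappa J_y+\kappa D_{b^v}(f_0),$$

where $J_y=\mathbb E_{b^v}\big[\mathbf 1_{\Omega_{b^{vu}}}|g_1-f_0|\big]$. Splitting on whether $y\in S$ shows that

$$J_{b,v}(g,f)=\alpha'J_1+(1-\alpha')(J_0+J_y).$$

Together with (8) for $b^v$, this gives (10).

**Conductance.** Let $V_b(f)=\mathbb E_b|f-\mathbb E_bf|$. For any edge $y=vu$,

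$$V_b(f)\le\alpha V_{b^{vu}}(f_1)+(1-\alpha)V_b(f_0)+2\alpha(1-\alpha)\,|\mathbb E_{b^{vu}}f_1-\mathbb E_bf_0|.$$

Apply (9) twice, and use $D_{b^v}\le\kappa D_b$, which follows from (7). The last absolute value is then at most $\mathbb E_{b^{vu}}|f_1-f_0|+2\kappa^2D_b(f_0)$. By (8), the last summand is at most $4\kappa^2D_b(f)$. Induction yields

$$V_b(f)\le4m\kappa^2D_b(f).$$

Take $f$ to be the indicator of a set $U$ with $\mu_b(U)\le1/2$, so that $V_b(f)\ge\mu_b(U)$. Each state has at most $(m+1)^2$ neighbors, and neighboring weights differ by a factor of at most $\Lambda^2$. The lazy Metropolis chain therefore has conductance $1/\operatorname{poly}(m,\Lambda)$. Since $\mu_b(\emptyset)\ge(1+\Lambda)^{-m}$, the conductance bound of Jerrum and Sinclair (1989) shows that it mixes from $\emptyset$ in time $\operatorname{poly}(m,\Lambda,\log(1/\varepsilon))$.

Finally, deleting an edge $y$ multiplies $Z_b$ by $\mu_b(y\notin S)\ge1/(1+\Lambda)$. Deleting the edges one at a time and estimating these ratios by sampling approximates $Z_b$. ∎
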